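# How many warm-started dual steps can replace the inexactness criterion of the VMiPG method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable metric inexact proximal gradient (VMiPG) method of Zhang, Pan and Liu accepts an approximate solution of its subproblem only when the model decreases and a duality gap is small. We drop the gap test and require instead at least $J_k$ warm-started dual proximal gradient steps at iteration $k$. We determine exactly which nondecreasing sequences $\{J_k\}$ make every bounded run converge on every definable problem. The condition is $\sum_k 1/(k\sqrt{J_k})<\infty$, so the threshold is about $\log^2k$. Momentum relaxes it to $\sum_k1/(kJ_k)<\infty$. For polyhedral regularizers, such as the fused weighted lasso, the exact condition is $J_k/\log\log k\to\infty$, and with the Hessian-based metric a problem-dependent constant suffices. We also characterize the sequences that preserve the R-linear rate under the KL exponent $1/2$.

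## 1 Introduction

Let $\mathbb X$ and $\mathbb Y$ be Euclidean spaces and let $\mathcal B:\mathbb X\to\mathbb Y$ be a nonzero linear map. We study the nonconvex composite problem
$$
\min_{x\in\mathbb X}F(x):=f(x)+g(x),\qquad g(x):=g_1(\mathcal Bx)+g_2(x),\tag{1}
$$
under the following standing assumption.

**Assumption 1.**

(i) $g_1:\mathbb Y\to\mathbb R$ is convex and $R$-Lipschitz, and $g_2$ is proper, lower semicontinuous (lsc) and convex.

(ii) $f$ is of class $C^2$ on an open set containing $\mathrm{cl}(\mathrm{dom}\,g_2)$.

Both test models of Zhang, Pan and Liu [20] have this form: total variation (TV) deblurring under Cauchy noise, and Student-$t$ regression with a fused weighted-lasso penalty.

### 1.1 Related work

At an iterate $x^k$, the VMiPG method of [20] picks a metric $\underline\mu\mathcal I\preceq\mathcal G_k\preceq\overline\mu\mathcal I$ and forms the model
$$
\Theta_k:=f_k+g,\qquad f_k(z):=f(x^k)+\langle\nabla f(x^k),z-x^k\rangle+\tfrac12\|z-x^k\|^2_{\mathcal G_k}.
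$$
Let $\overline x^k$ be the minimizer of $\Theta_k$. A dual solver is run until its duality gap certifies a point $y^k$ with
$$
\Theta_k(y^k)<\Theta_k(x^k)\quad\text{and}\quad\Theta_k(y^k)-\Theta_k(\overline x^k)\le\varepsilon_k\|y^k-x^k\|^2.\tag{2}
$$
A line search along $y^k-x^k$ follows. Bounded iterates converge for definable data, and the rate is R-linear under the Kurdyka–Łojasiewicz (KL) exponent $1/2$.

The first condition in (2) supplies a descent direction. The role of the second is less clear. The analysis in [20] assumes $\varepsilon_k\le\underline\mu/10$ for large $k$. Its regression experiments use $\varepsilon_k=10^6/\sqrt k$ and $\underline\mu=10^{-5}$, for which this holds only when $k\ge10^{24}$. Yet in Table 2 of [20] the Hessian-based method succeeds with about 1.5 inner steps per iteration. This suggests a question: *if the second condition is deleted, how many inner steps must be prescribed in its place?*

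The convergence theory of inexact methods usually imposes an accuracy condition on every subproblem. This is so for summable errors in the convex case [17], for the line-search methods of Bonettini et al. [5–7], and for the recent analyses [14, 16, 18].

The closest work without such a condition is that of Chen and Loris [9]. They proved that a fixed number of warm-started dual steps suffices when $f$ is convex and the step size is constant, and they suggested studying warm starts in line-search methods. Extrapolation and variable metrics were added in [8, 1], again for convex problems. For nonconvex problems, Dizon and Valkonen [10] analyze single inner steps under a contraction assumption on the inner solver, which the dual solver for (1) need not satisfy. We know of no earlier necessary and sufficient condition on the number of inner steps in the nonconvex case.

### 1.2 Our contribution

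A *budget* is a nondecreasing sequence $\{J_k\}$ of positive integers. At iteration $k$, our Algorithm 1 starts from the previous dual point and takes at least $J_k$ dual steps. It may then stop whenever the first condition in (2) holds. We consider plain dual steps (solver P) and steps with decreasing momentum (solver M).

**(1)** The following conditions are necessary and sufficient for the stated conclusion to hold for all bounded runs on all problems of the class (Theorem 4).

| Regularizer and solver | Convergence for definable data | R-linear rate under KL exponent $1/2$ |
|---|---|---|
| general, P | $\sum_k 1/(k\sqrt{J_k})<\infty$ | $\liminf_k (\log J_k)/k>0$ |
| general, M | $\sum_k 1/(kJ_k)<\infty$ | $\liminf_k (\log J_k)/k>0$ |
| $g_1,g_2$ polyhedral, P | $J_k/\log\log k\to\infty$ | $\liminf_k J_k/k>0$ |

Thus $\log^{2+\epsilon}k$ plain steps suffice whatever the KL exponent, while $\log^2k$ do not. The conditions in the second row are also necessary for FISTA.

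**(2)** For polyhedral regularizers and the Hessian-based metric of [20], a sufficiently large constant budget gives both conclusions (Theorem 3). By the third row, this is impossible for general bounded metrics.

The necessity proofs use the freedom to choose any uniformly bounded metrics, which is the setting of [20]. The budget is a minimum, since the descent test may call for further steps; see Remark 1(b).

Three ingredients adapt known ideas. Solver M is a variant of the methods of Kim and Fessler [12] and Lee, Park and Ryu [13]. Lemma 2 follows the error-bound approach of Luo and Tseng [15]. Potentials that combine primal and dual values appear in Zhang and Luo [19].

**Notation.** We write $h^*$ for the conjugate of $h$ and $\partial h$ for its limiting subdifferential. The set $W:=\mathrm{dom}\,g_1^*$ lies in the ball of radius $R$. The letter $C$ denotes a positive constant that is independent of $k$ and may change from line to line.

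## 2 Preliminaries

A point $x$ is *stationary* if $0\in\nabla f(x)+\partial g(x)$. The iterate $x^k$ is stationary exactly when $\overline x^k=x^k$.

### 2.1 The dual of the subproblem

For $w\in\mathbb Y$ define
$$
D_k(w):=\min_z\{f_k(z)+g_2(z)+\langle w,\mathcal Bz\rangle\}-g_1^*(w),
$$
and let $z_k(w)$ be the minimizer. We assume that $z_k$ can be evaluated. For example, it is explicit for a diagonal metric with a nonnegativity constraint, and it requires one linear solve when $g_2=0$.

The Fenchel–Young inequality and strong convexity give
$$
\Theta_k(z)\ge D_k(w)+\tfrac{\underline\mu}2\|z-z_k(w)\|^2\qquad\forall z\in\mathbb X,\ w\in W.\tag{3}
$$
In particular, $D_k(w)\le\Theta_k(\overline x^k)\le F(x^k)$. By the sum rule, $\overline x^k=z_k(w)$ for some $w\in W$.

The minimum in the definition of $D_k$ is a concave function of $w$. Its gradient $\mathcal Bz_k(w)$ is $\|\mathcal B\|^2/\underline\mu$-Lipschitz. Fix $0<\tau\le\underline\mu/\|\mathcal B\|^2$ and put
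$$
S_k(w):=w+\tau\mathcal Bz_k(w),\qquad T_k:=\mathrm{prox}_{\tau g_1^*}\circ S_k .
$$
Both maps are nonexpansive. The proximal gradient inequality [2, Lemma 2.3] reads
$$
2\tau[D_k(w')-D_k(T_kw)]\le\|w-w'\|^2-\|T_kw-w'\|^2\qquad\forall w\in\mathbb Y,\ w'\in W.\tag{4}
$$

Starting from $\omega^{-1}=\omega^0\in W$, the inner iteration is
$$
\widehat\omega^j=\omega^j+\theta_j(\omega^j-\omega^{j-1}),\qquad\omega^{j+1}=T_k\widehat\omega^j,\qquad\theta_j\in[0,1].\tag{5}
$$
*Solver P* takes $\theta_j\equiv0$. *Solver M* with budget $J$ takes
$$
\theta_j=\frac{\kappa_{J-j-1}-1}{\kappa_{J-j}}\quad(1\le j<J),\qquad\kappa_n:=\frac n2+\sqrt n+3,
$$
and $\theta_j=0$ otherwise. For $j\ge1$ let
$$
u_j:=\tau^{-1}(S_k\widehat\omega^{j-1}-\omega^j)\in\partial g_1^*(\omega^j),\qquad\mathrm{res}_j:=\|\mathcal Bz_k(\omega^j)-u_j\|.
$$
The next lemma bounds this residual by the dual increase actually achieved.

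**Lemma 1.** *The following estimates hold.*

(i) $\Theta_k(z_k(\omega^j))-D_k(\omega^j)\le2R\,\mathrm{res}_j$.

(ii) *For solver P,* $\mathrm{res}_j^2\le\frac2{\tau j}[D_k(\omega^j)-D_k(\omega^0)]$.

(iii) *For solver M and $j\ge J$,* $\mathrm{res}_j^2\le\frac C{\tau J^2}[D_k(\omega^j)-D_k(\omega^0)]$, *where $C$ is an absolute constant.*

*Proof.* (i) Let $z=z_k(\omega^j)$. Since $\omega^j\in\partial g_1(u_j)$, the gap equals $g_1(\mathcal Bz)-g_1(u_j)-\langle\omega^j,\mathcal Bz-u_j\rangle$. This is at most $2R\,\mathrm{res}_j$.

(ii) Put $\ell_j:=\|\omega^j-\widehat\omega^{j-1}\|$. Then $\tau\,\mathrm{res}_j=\|S_k\omega^j-S_k\widehat\omega^{j-1}\|\le\ell_j$. If $\theta_j=0$, nonexpansiveness gives $\ell_{j+1}\le\ell_j$ for $j\ge1$, and (4) gives $D_k(\omega^{j+1})-D_k(\omega^j)\ge\ell_{j+1}^2/(2\tau)$. Summing proves (ii).

(iii) By the same two facts, it suffices to bound $\ell_J$. Set $P_J=1$, and for $j=J,\dots,1$ set $p_j=P_j/\kappa_{J-j}$ and $P_{j-1}=P_j-p_j$. Then $\theta_j=p_j/p_{j+1}$ for $1\le j<J$. Write
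$$
h_j=\omega^j-\omega^{j-1},\qquad\phi_j=D_k(\omega^J)-D_k(\omega^j),\qquad I_j=2p_j\langle h_j,\omega^j-\omega^J\rangle,\qquad I_0=0 .
$$
Apply (4) at $w=\widehat\omega^j$ with $w'=\omega^j$ and with $w'=\omega^J$. Adding the results with weights $P_j$ and $p_{j+1}$ gives
$$
2\tau(P_{j+1}\phi_{j+1}-P_j\phi_j)\le P_{j+1}\theta_j^2\|h_j\|^2-(P_{j+1}-2p_{j+1})\|h_{j+1}\|^2+I_j-I_{j+1}.
$$
Sum over $0\le j<J$. As $h_0=0$ and $\phi_J=I_J=0$, we obtain $\sum_{j=1}^J\gamma_j\|h_j\|^2\le2\tau P_0\phi_0$. Here $\gamma_J=1/3$ and, for $n=J-j\ge1$,
$$
\gamma_j=P_j\kappa_n^{-2}\big[\kappa_n(\kappa_n-2)-\kappa_{n-1}(\kappa_{n-1}-1)\big].
$$
Since $\kappa_n-\kappa_{n-1}\ge\frac12+\frac1{2\sqrt n}$ and $2\kappa_{n-1}-1\ge n+4$, the bracket is at least $\frac{n+4}{2\sqrt n}-\frac34\ge1$. Thus all $\gamma_j$ are positive, and $\gamma_{J-1}\ge1/31$ when $J\ge2$. Hence
$$
\ell_J^2\le2\|h_J\|^2+2\|h_{J-1}\|^2\le124\,\tau P_0\phi_0 .
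$$
Finally, $P_0\le\exp(-\sum_{n<J}1/\kappa_n)=O(J^{-2})$, because $1/\kappa_n=2/n+O(n^{-3/2})$. ∎

**Lemma 2.** *Let $g_1,g_2$ be polyhedral, let $\|\overline x^k\|\le r$, and put $\epsilon(w):=\Theta_k(\overline x^k)-D_k(w)$. There are $q\in(0,1)$ and $C>0$, depending only on $g_1,g_2,\mathcal B,\underline\mu,\overline\mu,\tau,r$, such that solver P satisfies*
$$
\epsilon(\omega^j)\le q^{2j}\epsilon(\omega^0),\qquad\mathrm{res}_j^2\le Cq^{2j}[D_k(\omega^j)-D_k(\omega^0)].
$$

*Proof.* Write $\overline x=\overline x^k$, $\overline s=-\nabla f_k(\overline x)\in\partial g(\overline x)$ and $\overline h=\langle\overline s,\overline x\rangle-g(\overline x)$. Consider the system
$$
\mathcal B^*w'+\xi'=\overline s,\qquad g_1^*(w')+g_2^*(\xi')\le\overline h.\tag{6}
$$
By Fenchel–Young, its solutions are the decompositions of $\overline s$ with $w'\in\partial g_1(\mathcal B\overline x)$ and $\xi'\in\partial g_2(\overline x)$. So (6) is solvable, and each solution has $\epsilon(w')=0$. By polyhedrality, (6) is a linear system whose coefficient matrix does not depend on $k$.

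Given $w\in W$, let $z=z_k(w)$ and $\xi=-\nabla f_k(z)-\mathcal B^*w\in\partial g_2(z)$. Using $f_k(z)-\langle\nabla f_k(z),z\rangle=f_k(0)-\frac12\|z\|_{\mathcal G_k}^2$, we find
$$
\mathcal B^*w+\xi-\overline s=\mathcal G_k(\overline x-z),
$$
$$
g_1^*(w)+g_2^*(\xi)-\overline h=\epsilon(w)+\tfrac12\big(\|\overline x\|^2_{\mathcal G_k}-\|z\|^2_{\mathcal G_k}\big)\le\epsilon(w)+\overline\mu r\|\overline x-z\|.
$$
Also $\|\overline x-z\|^2\le2\epsilon(w)/\underline\mu$ by (3).

Hoffman's theorem [11] bounds the distance to the solutions of a solvable linear system by its violation, times a constant depending only on the matrix. Hence some $w'$ with $\epsilon(w')=0$ satisfies
$$
\|w-w'\|\le\min\big\{2R,\ C(\epsilon(w)+\sqrt{\epsilon(w)})\big\}\le C_1\sqrt{\epsilon(w)}.
$$
The vector $\mathcal Bz_k(\omega^j)-u_j$ is a supergradient of $D_k$ at $\omega^j$. Together with Lemma 1(ii) for a single step, this gives
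$$
\epsilon(\omega^j)\le C_1^2\,\mathrm{res}_j^2\le\tfrac{2C_1^2}\tau[\epsilon(\omega^{j-1})-\epsilon(\omega^j)].
$$
The first claim follows with $q^2=2C_1^2/(2C_1^2+\tau)$. The second follows from $\mathrm{res}_j^2\le\frac2\tau q^{2j-2}\epsilon(\omega^0)$ and $D_k(\omega^j)-D_k(\omega^0)\ge(1-q^2)\epsilon(\omega^0)$. ∎

### 2.2 Kurdyka–Łojasiewicz property

A *desingularizing function* is a continuous concave $\varphi:[0,\varpi)\to\mathbb R_+$ with $\varphi(0)=0$ that is $C^1$, with $\varphi'>0$, on $(0,\varpi)$. A proper lsc function $h$ is a *KL function* if every $\overline z\in\mathrm{dom}\,\partial h$ admits such a $\varphi$ with
$$
\varphi'(h(z)-h(\overline z))\,\mathrm{dist}(0,\partial h(z))\ge1
$$
for all $z$ near $\overline z$ with $0<h(z)-h(\overline z)<\varpi$. It has *exponent $1/2$* if $\varphi(t)=c\sqrt t$ can always be taken. Proper lsc functions definable in an o-minimal structure are KL functions [3].

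We use the following consequence of [4, Lemma 6]. Let $h$ be a KL function and let $\{z^k\}$ be bounded, with $h(z^k)\to\overline h$, $\mathrm{dist}(0,\partial h(z^k))\to0$, and $h=\overline h$ at every cluster point. Then a single $\varphi$ satisfies
$$
\varphi'(h(z^k)-\overline h)\,\mathrm{dist}(0,\partial h(z^k))\ge1\quad\text{for all large $k$ with }h(z^k)>\overline h.\tag{7}
$$
For exponent $1/2$, a finite cover of the cluster set allows $\varphi(t)=c\sqrt t$.

The thresholds in our results come from alternative (b) of the next lemma.

**Lemma 3.** *Let $V_k>0$ decrease to $0$, and put $\Delta_k:=V_k-V_{k+1}$. Let $\eta_k>0$ be nonincreasing, let $\varphi$ be desingularizing, and let $C\ge1$. Suppose that every large $k$ satisfies at least one of*
$$
\text{(a) }V_{k+1}\le C\Delta_k,\qquad\text{(b) }V_{k+1}\le C\eta_k\sqrt{\Delta_k},\qquad\text{(c) }C\varphi'(V_{k+1}/C)\sqrt{\Delta_k}\ge1 .
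$$

(i) *If $\sum_k\eta_k/k<\infty$, then $\sum_k\sqrt{\Delta_k}<\infty$.*

(ii) *If every large $k$ satisfies (a) or (b), then $V_{2n}=O(\varrho^n+\eta_n^2/n)$ for some $\varrho\in(0,1)$.*

*Proof.* (i) Under (a) we have $V_k\le(C+1)\Delta_k$. Hence $\sqrt{\Delta_k}\le2\sqrt{C+1}\,(\sqrt{V_k}-\sqrt{V_{k+1}})$, and these terms are summable.

If (a) fails, then $V_k\le2V_{k+1}$. In that case (c) and concavity give
$$
\sqrt{\Delta_k}\le C\varphi'\big(\tfrac{V_k}{2C}\big)\Delta_k\le2C^2\big[\varphi\big(\tfrac{V_k}{2C}\big)-\varphi\big(\tfrac{V_{k+1}}{2C}\big)\big],
$$
which is again summable.

Let $k_1<k_2<\cdots$ be the indices that satisfy (b) but not (a). We may assume that there are infinitely many. At each of them,
$$
\frac1{V_{k+1}}-\frac1{V_k}\ge\frac{\Delta_k}{2V_{k+1}^2}\ge\frac1{2C^2\eta_k^2}.\tag{8}
$$
Since $k_i\ge i$, summing (8) over $k_n,\dots,k_{2n-1}$ gives $V_{k_{2n}}\le2C^2\eta_n^2/n$. By Cauchy–Schwarz,
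$$
\sum_{i=2n}^{4n-1}\sqrt{\Delta_{k_i}}\le\sqrt{2nV_{k_{2n}}}\le2C\eta_n .
$$
Now sum over $n=1,2,4,\dots$. By Cauchy condensation, $\sum_m\eta_{2^m}<\infty$.

(ii) If at least half of the indices in $[n,2n)$ satisfy (a), then $V_{2n}\le(\frac C{C+1})^{n/2}V_1$. Otherwise (8) gives $V_{2n}\le4C^2\eta_n^2/n$. ∎

## 3 Warm-started VMiPG method

Steps 2 and 3 below are those of [20]. Only Step 1 is changed.

> **Algorithm 1 (VMiPG with an inner budget)**
>
> **Input:** $0<\underline\mu\le\overline\mu$, $\beta\in(0,1)$, $0<\sigma<\frac12\min\{1,\underline\mu\}$, $0<\tau\le\underline\mu/\|\mathcal B\|^2$, a budget $\{J_k\}$, $x^1\in\mathrm{dom}\,g$ and $w^1\in W$.
>
> **For** $k=1,2,\dots$
>
> 1. Choose $\underline\mu\mathcal I\preceq\mathcal G_k\preceq\overline\mu\mathcal I$. From $\omega^0=w^k$, run solver P, or solver M with budget $J_k$. Stop at any $j_k\ge J_k$ for which $y^k:=z_k(\omega^{j_k})$ satisfies $\Theta_k(y^k)<\Theta_k(x^k)$. Put $w^{k+1}:=\omega^{j_k}$ and $d^k:=y^k-x^k$.
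> 2. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $F(x^k)-F(x^k+\alpha d^k)\ge\sigma\alpha\|d^k\|^2$.
> 3. Put $x^{k+1}:=y^k$ if $F(y^k)<F(x^k+\alpha_kd^k)$, and $x^{k+1}:=x^k+\alpha_kd^k$ otherwise.

**Remark 1.** **(a)** Both solvers end with plain steps, so Lemma 1 gives $\Theta_k(z_k(\omega^j))\to\Theta_k(\overline x^k)$. Thus $j_k$ exists unless $x^k$ is stationary. A *bounded run* means an infinite run with $\{x^k\}$ bounded.

**(b)** The positive results remain valid if $\omega^0$ is any point with $D_k(\omega^0)\ge D_k(w^k)$. Any other dual method may therefore be run first, provided its output is discarded when it is worse than $w^k$.

One may also spend exactly $J_k$ steps in round $k$, keeping the primal point and the metric unchanged when the descent test fails. The successful rounds then form a run of Algorithm 1. Every round succeeds in the examples of Section 5, so this variant has the same thresholds for convergence.

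**(c)** The warm start is essential. Take $f(x)=\frac12(x-1)^2$, $g_1=|\cdot|$, $g_2=0$, $\mathcal B=1$, $\mathcal G_k=2$, $\tau=1$, $J_k=1$ and $x^1=1$. If every inner loop starts at $0$, then $x^{k+1}=(x^k+1)/4$ passes both tests. It tends to $1/3$, whereas the only stationary point is $0$.

Fix a bounded run, and choose $\widehat x$ and $\widehat\xi\in\partial g_2(\widehat x)$. Strong convexity gives
$$
\underline\mu\|z_k(w)-\widehat x\|\le\|\nabla f_k(\widehat x)+\widehat\xi+\mathcal B^*w\|.
$$
Hence a compact convex set $\Gamma\subset\mathrm{cl}(\mathrm{dom}\,g_2)$ contains all $x^k$ and all $z_k(w)$ with $w\in W$. It depends only on the problem, on $\underline\mu,\overline\mu$, and on a bound for $\|x^k\|$.

Let $L>0$ be a Lipschitz constant of $\nabla f$ on $\Gamma$, and put $K:=L+\overline\mu$. Then
$$
|f_k(z)-f(z)|\le\tfrac K2\|z-x^k\|^2,\qquad\|\nabla f_k(z)-\nabla f(z)\|\le K\|z-x^k\|\qquad(z\in\Gamma).\tag{9}
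$$

Let $u^k$ and $\rho_k$ be the final values of $u_j$ and $\mathrm{res}_j$ in the $k$th inner loop. Put
$$
\delta_k:=D_k(w^{k+1}),\qquad A_k:=\delta_k-D_k(w^k)\ge0 .
$$
Lemmas 1 and 2 give
$$
\rho_k\le C\eta_k\sqrt{A_k},\qquad\eta_k:=\begin{cases}J_k^{-1/2}&\text{for solver P},\\ J_k^{-1}&\text{for solver M},\\ q^{J_k}&\text{for solver P with polyhedral }g_1,g_2.\end{cases}\tag{10}
$$

Part (ii) of the next proposition is the key step. Changing both the iterate and the metric costs only $O(\|d^k\|^2)$ in dual value, and the line search pays for this loss.

**Proposition 1.** *Along a bounded run, $F(x^k)$ decreases strictly to a finite limit $\overline F$. Moreover:*

(i) $F(x^{k+1})\le\min\{F(y^k),\,F(x^k)-a\|d^k\|^2\}$ *for some $a>0$.*

(ii) $D_{k+1}(w^{k+1})\ge\delta_k-c_0\|d^k\|^2$, *where $c_0:=K+2K^2/\underline\mu$.*

(iii) *With $M:=(c_0+1)/a$, the numbers*
$$
V_k:=M(F(x^k)-\overline F)+F(x^k)-D_k(w^k)
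$$
*are positive, tend to $0$, and satisfy*
$$
\Delta_k:=V_k-V_{k+1}\ge\|d^k\|^2+A_k,\qquad V_{k+1}\le M(\delta_k-\overline F)+C(\|d^k\|^2+\rho_k).\tag{11}
$$

(iv) *We have $\overline x^k-x^k\to0$, and $\delta_k$, $\Theta_k(\overline x^k)$ and $F(\overline x^k)$ all tend to $\overline F$. Every cluster point of $\{x^k\}$ is stationary and has objective value $\overline F$.*

*Proof.* (i) Convexity of $g$ and the descent test give, for $0<\alpha\le1$,
$$
F(x^k+\alpha d^k)-F(x^k)\le-\tfrac\alpha2(\underline\mu-L\alpha)\|d^k\|^2 .
$$
So (i) holds with $a=\sigma\min\{1,\beta(\underline\mu-2\sigma)/L\}$. Since $d^k\ne0$ and the lsc function $F$ is bounded below on $\Gamma$, the opening assertion follows.

(ii) Note that $\|y^k-x^{k+1}\|\le\|d^k\|$. The $\underline\mu$-strongly convex function
$$
f_{k+1}+g_2+\langle w^{k+1},\mathcal B\,\cdot\rangle-g_1^*(w^{k+1})
$$
has minimum $D_{k+1}(w^{k+1})$. By (9), its value at $y^k$ is $\delta_k+(f_{k+1}-f_k)(y^k)\ge\delta_k-K\|d^k\|^2$. Because $y^k=z_k(w^{k+1})$, it has the subgradient $\nabla(f_{k+1}-f_k)(y^k)$ there, of norm at most $2K\|d^k\|$. Its minimum is therefore at most $2K^2\|d^k\|^2/\underline\mu$ below its value at $y^k$.

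(iii) Positivity follows from (3), and the first inequality in (11) follows from (i) and (ii). Hence $d^k\to0$ and $A_k\to0$, and then $\rho_k\to0$ by (10). Next, (i), (9) and Lemma 1(i) give
$$
F(x^{k+1})\le F(y^k)\le\delta_k+2R\rho_k+\tfrac K2\|d^k\|^2 .
$$
Together with (ii), this proves the second inequality in (11). Together with $\delta_k\le F(x^k)$, it gives $\delta_k\to\overline F$, and so $V_k\to0$.

(iv) By (3), Lemma 1(i), (9) and the inclusion $-\nabla f_k(\overline x^k)\in\partial g(\overline x^k)$,
$$
\|\overline x^k-x^k\|^2\le2\|d^k\|^2+8R\rho_k/\underline\mu,\qquad\mathrm{dist}(0,\partial F(\overline x^k))\le K\|\overline x^k-x^k\|.\tag{12}
$$
The stated limits follow from $\delta_k\le\Theta_k(\overline x^k)\le F(x^k)$ and (9). The graph of $\partial g$ is closed and $g$ is continuous along it, which proves the last assertion. ∎

## 4 Convergence analysis of Algorithm 1

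**Theorem 1.** *Suppose that $f,g_1,g_2$ are definable in one o-minimal structure and that $\sum_k\eta_k/k<\infty$. Then every bounded run satisfies $\sum_k\|x^{k+1}-x^k\|<\infty$ and converges to a stationary point.*

*Proof.* The Lagrangian
$$
H(x,u,w):=f(x)+g_2(x)+g_1(u)+\langle w,\mathcal Bx-u\rangle
$$
is proper, lsc and definable, hence a KL function. Put $Z^k:=(y^k,u^k,w^{k+1})$. Since $w^{k+1}\in\partial g_1(u^k)$ and $y^k=z_k(w^{k+1})$,
$$
H(Z^k)=\delta_k+(f-f_k)(y^k),\qquad\big(\nabla(f-f_k)(y^k),\ 0,\ \mathcal By^k-u^k\big)\in\partial H(Z^k).
$$
By (9)–(11), $H(Z^k)\to\overline F$ and $\mathrm{dist}(0,\partial H(Z^k))\le C\sqrt{\Delta_k}$.

The sequence $\{Z^k\}$ is bounded. Its cluster points have the form $(x,\mathcal Bx,w)$ with $x$ a cluster point of $\{x^k\}$, so $H=\overline F$ at each of them. Thus (7) applies. Moreover, (9)–(11) give
$$
V_{k+1}\le C\Delta_k+C\eta_k\sqrt{\Delta_k}+M(H(Z^k)-\overline F).
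$$
One of the three terms is at least $V_{k+1}/3$. The first two cases give (a) and (b) of Lemma 3. In the third case, (7) and the monotonicity of $\varphi'$ give (c), after enlarging $C$. Therefore
$$
\sum_k\|x^{k+1}-x^k\|\le\sum_k\sqrt{\Delta_k}<\infty .
$$
The limit is stationary by Proposition 1(iv). ∎

**Theorem 2.** *Suppose that $F$ is a KL function of exponent $1/2$. Then every bounded run satisfies*
$$
F(x^{2n})-\overline F=O(\varrho^n+\eta_n^2/n)\quad\text{for some }\varrho\in(0,1).
$$
*If $\eta_k$ decays geometrically, then $\{x^k\}$ converges R-linearly to a stationary point.*

*Proof.* Apply (7) to $F$ and $\{\overline x^k\}$. With (9) and (12), it gives for large $k$
$$
\delta_k-\overline F\le\Theta_k(\overline x^k)-\overline F\le C\|\overline x^k-x^k\|^2\le C(\|d^k\|^2+\rho_k).
$$
Hence $V_{k+1}\le C\Delta_k+C\eta_k\sqrt{\Delta_k}$, and Lemma 3(ii) applies. Both claims follow from $F(x^k)-\overline F\le V_k/M$ and $\|x^{k+1}-x^k\|\le\sqrt{V_k}$. ∎

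When $f=\vartheta\circ\mathcal A$ with a separable loss $\vartheta$, the Hessian-based metric of [20] is
$$
\mathcal G_k=\mathcal A^*\max\{0,\nabla^2\vartheta(\mathcal Ax^k)\}\mathcal A+\underline\mu\mathcal I .
$$
It satisfies
$$
\mathcal G_k\succeq\nabla^2f(x^k)+\underline\mu\mathcal I.\tag{13}
$$

**Theorem 3.** *Let $g_1,g_2$ be polyhedral, let $F$ be a KL function, and let $r>0$. There is an integer $\overline J$, depending only on the problem, on $\underline\mu,\overline\mu,\sigma,\tau$ and on $r$, with the following property.*

*Every run with solver P that satisfies (13), $\sup_k\|x^k\|\le r$ and $J_k\ge\overline J$ for large $k$ has finite length and converges to a stationary point. The convergence is R-linear if $F$ has exponent $1/2$.*

*Proof.* The Hessian of $f$ is uniformly continuous on $\Gamma$, and $\sigma<\underline\mu/2$. By (13) and Proposition 1, all large $k$ satisfy
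$$
F(z)\le\Theta_k(z)-\sigma\|z-x^k\|^2\qquad\text{for }z\in\{y^k,\overline x^k\}.
$$
In particular, $\alpha_k=1$ and $x^{k+1}=y^k$.

Put $m_k=\Theta_k(\overline x^k)$, $\epsilon_k=m_k-\delta_k$ and $b_k=\sigma\|\overline x^k-x^k\|^2>0$. By (3), $\|y^k-\overline x^k\|^2\le2\epsilon_k/\underline\mu$. Hence $\|d^k\|^2\le2b_k/\sigma+4\epsilon_k/\underline\mu$, and by (9),
$$
m_{k+1}\le\Theta_{k+1}(\overline x^k)\le F(\overline x^k)+(K/\underline\mu)\epsilon_k\le m_k-b_k+(K/\underline\mu)\epsilon_k.\tag{14}
$$
Lemma 2 and Proposition 1(ii) then give
$$
\epsilon_{k+1}\le q^{2\overline J}\big(m_{k+1}-\delta_k+c_0\|d^k\|^2\big)\le c_1q^{2\overline J}(b_k+\epsilon_k),
$$
where $c_1$ depends only on $K,\underline\mu,\sigma$.

Let $N=1+K/\underline\mu$ and choose $\overline J$ with $Nc_1q^{2\overline J}\le\frac12$. The sequence $U_k:=m_k-\overline F+N\epsilon_k$ tends to $0$. For large $k$, (14) yields
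$$
U_k-U_{k+1}\ge\tfrac12(b_k+\epsilon_k),\qquad U_{k+1}\le F(\overline x^k)-\overline F+C(U_k-U_{k+1}).
$$
By (12), $\mathrm{dist}(0,\partial F(\overline x^k))\le C\sqrt{U_k-U_{k+1}}$. So by (7), a tail of $\{U_k\}$ satisfies (a) or (c) of Lemma 3 at every index. It follows that $\sum_k\|d^k\|<\infty$.

For exponent $1/2$, alternative (a) holds for all large $k$. Then $U_k$ and $\|d^k\|$ decay geometrically. ∎

## 5 Sharpness of the budgets

In both examples, a coordinate $v$ changes sign at every iteration, while a slow decrease of the nonsmooth term satisfies the line search. The metric transfers this motion to a coordinate $\zeta$ on which $F$ does not depend.

Given positive lengths tending to $0$, we say that $\{\zeta_k\}$ *sweeps* with these lengths if it starts at $0$, moves up until it reaches or passes $1$, moves down until it reaches or passes $0$, and so on. Such a sequence is bounded. If the lengths are not summable, its cluster set is $[0,1]$.

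### 5.1 A polyhedral example

For $x=(s,v,\zeta)\in\mathbb R^3$, take $f=v^2/2$, $\mathcal Bx=s$, $g_1=|\cdot|$ and $g_2=0$. Then $F=|s|+v^2/2$ is convex and semialgebraic, and it has KL exponent $1/2$.

**Proposition 2.** *Let $q\in[3/4,1)$, $\underline\mu=\tau=1-q$, $\overline\mu=4$ and $a_k:=q^{J_k}/(20k)$. There is a bounded run with solver P and $j_k=J_k$ in which $|v_k|=a_k$ and $\zeta_k$ sweeps with lengths $a_k/4$.*

*Proof.* Let $r_k=\sum_{j\ge k}a_j^2\le a_k/10$ and $\gamma_k=q^{-J_k}-1$. Define
$$
s_k=(-1)^kr_k,\qquad v_k=(-1)^ka_k,\qquad w^k=\sum_{j>k}a_j^2\sum_{i=k}^{j-1}(-1)^i\gamma_i,
$$
and let $\zeta_k$ sweep as stated. Since $\gamma_i$ is nondecreasing, the inner sum has modulus at most $q^{-J_j}$. Thus
$$
|w^k|\le a_k/20,\qquad w^{k+1}-w^k=\gamma_ks_{k+1}.
$$
Choose the metric by
$$
\mathcal G_k^{-1}=\begin{pmatrix}1&b&0\\ b&c&e\\0&e&1\end{pmatrix},
$$
where
$$
b=\frac{s_k-s_{k+1}-w^{k+1}}{v_k},\qquad c=\frac{v_k-v_{k+1}-bw^{k+1}}{v_k},\qquad e=\frac{\zeta_k-\zeta_{k+1}}{v_k}.
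$$
Here $|b|,|e|\le\frac14$ and $1-\frac1{80}\le c\le2+\frac1{80}$. Gershgorin's theorem gives $\frac14\mathcal I\preceq\mathcal G_k\preceq4\mathcal I$.

We have $z_k(w)=x^k-\mathcal G_k^{-1}(w,v_k,0)^\top$, so $z_k(w^{k+1})=x^{k+1}$. Put $\widehat w=w^{k+1}+s_{k+1}\in[-1,1]$. Then $\mathcal Bz_k(w)=\widehat w-w$, and $T_kw=\widehat w-q(\widehat w-w)$ on $[-1,1]$. Hence
$$
T_k^{J_k}w^k=\widehat w-q^{J_k}(1+\gamma_k)s_{k+1}=w^{k+1}.
$$

It remains to check the two tests. For $d=x^{k+1}-x^k$,
$$
\Theta_k(x^{k+1})-\Theta_k(x^k)=\tfrac12v_kd_v-\tfrac12w^{k+1}d_s-a_k^2<0,
$$
because $v_kd_v<0$ and $|w^{k+1}d_s|\le a_k^2/100$. Also $F(x^k)-F(x^{k+1})\ge a_k^2\ge\|d\|^2/5$. Since $\sigma<1/8$, the unit step is accepted. ∎

### 5.2 A non-polyhedral example

For $x=(s,v,\zeta,p,t)\in\mathbb R^5$, take $\mathcal Bx=s$, $g_1=|\cdot|$, $f=\frac12(v^2-p^2-t^2)$ and
$$
g_2=|s-tp|+\tfrac12(p^2+t^2)=\max\big\{s+\tfrac12(t-p)^2,\ -s+\tfrac12(t+p)^2\big\}.
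$$
Then $g_2$ is convex, all data are semialgebraic, and $F=\frac12v^2+|s|+|s-tp|$.

This $F$ also has KL exponent $1/2$. Its subgradients are $\xi=(\alpha+\alpha',v,0,-\alpha't,-\alpha'p)$, where $\alpha$ and $\alpha'$ are subgradients of $|\cdot|$ at $s$ and at $s-tp$. Suppose that $\|\xi\|\le\frac12$. Then either $s=s-tp=0$, or else $|\alpha'|\ge\frac12$ and $|s|+|s-tp|=|tp|$. In both cases $F\le2\|\xi\|^2$.

We now allow arbitrary prescribed coefficients $\theta_j\in[0,1]$ in (5). For the $k$th inner loop, put
$$
\lambda_1=1,\qquad\lambda_{j+1}=1+\theta_j\lambda_j,\qquad\Lambda_k:=\lambda_1+\dots+\lambda_{J_k}\in[J_k,J_k^2].
$$
For solver P, $\Lambda_k=J_k$. The sequence $\{\Lambda_k\}$ is nondecreasing for any fixed list of coefficients, as in FISTA. It is also nondecreasing for solver M, since raising its budget prepends coefficients to the list.

**Proposition 3.** *Suppose that $\{\Lambda_k\}$ is nondecreasing. Let $\underline\mu=\tau=10^{-6}$, $\overline\mu=2$, $\Lambda_0:=1$ and $a_k:=1/((k+4)\sqrt{\Lambda_{k-1}})$. There is a bounded run with $j_k=J_k$ in which $|v_k|=500a_k$ and $\zeta_k$ sweeps with lengths $a_k$.*

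*Proof.* The iterates will stay on the surface $s=tp$. There $s$ responds to the dual variable with a slope of order $t^2$, which we keep of order at most $1/\Lambda_k$.

**Step 1: the primal points.** Put
$$
r_k=4a_k^2+\sum_{j\ge k}a_j^2,\qquad t_k=\sup_{i\ge1}\,i\,a_{k+i-1}.
$$
Since $a_k$ decreases,
$$
a_k\le t_k\le\Lambda_{k-1}^{-1/2},\qquad0\le t_k-t_{k+1}\le a_k,\qquad r_k-r_{k+1}\ge a_k^2 .
$$
Moreover $\sum_{j\ge k}a_j^2\le\int_0^\infty\min\{a_k,t_k/u\}^2\,du=2a_kt_k$, so $r_k\le6a_kt_k$.

Let $v_k=(-1)^k500a_k$, $s_k=\pm r_k$ and $p_k=s_k/t_k$, and let $\zeta_k$ sweep as stated. Then $|s_k|,|p_k|\le6a_k$. We choose the signs and the metrics inductively, starting from $s_1=r_1$ and $w^1=0$, so that
$$
|w^k|\le3\tau/(k+4).\tag{15}
$$
Given $w^k$, take $s_{k+1}=r_{k+1}$ if $w^k\le0$, and $s_{k+1}=-r_{k+1}$ otherwise.

Write $y=x^{k+1}$ and $d=y-x^k$, and let $e_v,e_p,e_t$ denote coordinate vectors. Then $d=-\gamma v_ke_v+d'$ with $\gamma\in[1,2]$, $d'\perp e_v$ and $\|d'\|\le18a_k$. The gradient $\nu=t_{k+1}e_p+p_{k+1}e_t$ of $tp$ at $y$ satisfies $\|\nu\|\le7\Lambda_k^{-1/2}$.

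**Step 2: a metric for each candidate dual point.** Let $|\widehat w|\le3\tau/(k+5)$, so that $|\widehat w|\|\nu\|\le a_k$. Let $E$ be the orthogonal projector onto the $(p,t)$ coordinates. Define
$$
b=-Ed-\widehat w\nu-d'/\gamma,\qquad\mathcal G(\widehat w)=\frac1\gamma\mathcal I+\frac{bd^\top+db^\top}{\|d\|^2}-\frac{\langle b,d\rangle}{\|d\|^4}dd^\top .
$$
This is Powell's symmetric secant update of $\mathcal I/\gamma$. Since $\|b\|\le37a_k$ and $\|d\|\ge500a_k$, we have $\frac14\mathcal I\preceq\mathcal G(\widehat w)\preceq\frac54\mathcal I$. By construction,
$$
v_ke_v+(\mathcal G(\widehat w)+E)d+\widehat w\nu=0.\tag{16}
$$

Use this metric in $f_k$, and put $c(z)=z_s-z_tz_p$. The point $z_k(w)$ minimizes
$$
\psi_w(z)=v_k(z_v-v_k)+\tfrac12\|z-x^k\|^2_{\mathcal G(\widehat w)+E}+|c(z)|+wz_s .
$$
The function $\psi_{\widehat w}-|c|-\widehat wc$ is quadratic with Hessian at least $\frac14\mathcal I$, and its gradient vanishes at $y$ by (16). Since $c(y)=0$,
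$$
\psi_{\widehat w}(z)-\psi_{\widehat w}(y)\ge\tfrac14Q(z),\qquad Q(z):=\tfrac12\|z-y\|^2+|c(z)|.
$$
In particular, $z_k(\widehat w)=y$.

Now let $|w-\widehat w|\le\frac18$, $z=z_k(w)$ and $\chi=|z_s-y_s|$. From $\psi_w(z)\le\psi_w(y)$ we get $Q(z)\le4|w-\widehat w|\chi\le\chi/2$. Expanding $z_tz_p$ at $y$ gives $\chi\le Q(z)+\|\nu\|\sqrt{2Q(z)}$. Together these yield
$$
|\mathcal Bz_k(w)-s_{k+1}|\le32\|\nu\|^2|w-\widehat w|\le\frac{1600}{\Lambda_k}|w-\widehat w|.\tag{17}
$$

**Step 3: a candidate that the solver returns.** Assume $w^k\le0$; the other case is the same with signs reversed. Let $m=\tau\Lambda_kr_{k+1}$ and $n=k+4\ge5$. Then
$$
\frac{5\tau}{(n+1)^2}\le m\le\tau\Big(\frac4{(n+1)^2}+\frac1n\Big)\le\frac{2\tau}{n+1}.
$$
In particular, $\frac34m\ge\frac{3\tau}n-\frac{3\tau}{n+1}$. By (15), every point of $I=[w^k+\frac34m,\ w^k+\frac32m]$ therefore has modulus at most $3\tau/(n+1)$.

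Fix $\widehat w\in I$ and run (5) with the metric $\mathcal G(\widehat w)$. By (17),
$$
|\mathcal Bz_k(w)-r_{k+1}|\le2400\,\tau r_{k+1}\le\tfrac14r_{k+1}\qquad\text{for }w\in[w^k,\,w^k+\tfrac32m].
$$
Induction on $j\le J_k$ shows that $\widehat\omega^{j-1}$ lies in this interval, that the projection onto $W=[-1,1]$ is inactive, and that
$$
\tfrac34\tau r_{k+1}\lambda_j\le\omega^j-\omega^{j-1}\le\tfrac32\tau r_{k+1}\lambda_j .
$$
Hence $\omega^{J_k}\in I$.

The point $z_k(w)$ depends continuously on $w$ and on the metric. So $\widehat w\mapsto\omega^{J_k}$ is a continuous self-map of $I$, and it has a fixed point $\widehat w$. Taking $\mathcal G_k=\mathcal G(\widehat w)$ gives $w^{k+1}=\widehat w$ and $y^k=y$, and (15) is preserved.

**Step 4: the two tests.** By (16),
$$
\Theta_k(y)-\Theta_k(x^k)=-\tfrac\gamma2v_k^2-\tfrac12\widehat w\langle\nu,d'\rangle+r_{k+1}-r_k\le-\tfrac12v_k^2+9a_k^2<0 .
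$$
Finally, $\|d\|^2\le2\cdot10^6a_k^2$ and $\sigma<\frac12\cdot10^{-6}$. Thus $F(x^k)-F(y)\ge a_k^2\ge\sigma\|d\|^2$, and the unit step is accepted. ∎

### 5.3 The exact thresholds

**Theorem 4.** *Fix a budget and a row of the table in Section 1.2. The first condition in that row holds if and only if every bounded run converges, on every definable problem of that row and for all admissible parameters. The second condition holds if and only if every bounded run converges R-linearly, on every problem of that row for which $F$ has KL exponent $1/2$.*

*The conditions of the second row are necessary for every choice of coefficients in (5) with $\{\Lambda_k\}$ nondecreasing.*

*Proof.* Sufficiency follows from (10) and Theorems 1 and 2. For the third row, note that $J_k/\log\log k\to\infty$ implies $q^{J_k}\le(\log k)^{-2}$ for large $k$, whatever $q\in(0,1)$ is.

For necessity, the runs of Propositions 2 and 3 have a whole segment of cluster points when $\sum_ka_k=\infty$. They can converge R-linearly only if $a_k$ decays geometrically.

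In Proposition 3, $a_k\ge1/((k+4)\sqrt{J_k})$ for solver P, and $a_k\ge1/((k+4)J_k)$ for general coefficients. This proves necessity in the first two rows, and also the last assertion.

For the third row, if $\sum_kq^{J_k}/k<\infty$, then $q^{J_k}\log k\le\sum_{i\le k}q^{J_i}/i$ is bounded. This forces
$$
\liminf_k\frac{J_k}{\log\log k}\ge\frac1{\log(1/q)} .
$$
Hence, if the lower limit is finite, the series diverges for some $q\in[3/4,1)$, and Proposition 2 gives a nonconvergent run. Likewise, geometric decay of $q^{J_k}/k$ forces $\liminf_kJ_k/k>0$. ∎

## 6 Conclusions

With a warm start, the gap test of the VMiPG method can be replaced by a slowly growing number of dual steps without losing convergence of the iterates. The thresholds are about $\log^2k$ for plain steps, $\log k$ with momentum, and $\log\log k$ for polyhedral regularizers. For a polyhedral regularizer with the Hessian-based metric, a constant budget suffices and also preserves the R-linear rate.

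These are worst-case statements over classes of problems and metrics. We have not determined whether isotropic TV itself attains the general threshold, whether FISTA attains the threshold of solver M, or what the thresholds are for a fixed metric.
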